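\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\title{\bf Sharp Thresholds for the Zero-Solution Condition in the Global Maximum Principle with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Meng and Shi proved a global maximum principle for stochastic control with delay whose second-order adjoint equation is a single anticipated backward equation. They assumed that a further adjoint process $K$ vanishes identically. We study how far this assumption can be relaxed. Let the state be scalar with linearized drift $-a(t)x(t-\delta)$, and suppose that $a$ and $K$ are deterministic or that the diffusion does not depend on the state. Under four successively stronger sign and monotonicity conditions on $K$, the principle remains true when $a\delta$ is at most $0$, $1/e$, $3/2$ and $\pi/2$, respectively; the third case requires $a\geq0$ and the fourth a constant $a$. Linear-quadratic counterexamples show that all four constants are optimal. The constant $3/2$ is the endpoint of an explicit optimal curve, and it drops to $1$ in a version for time-varying positive semidefinite matrix gains. For scalar linear-quadratic problems with constant state coefficients, convex state costs and linearized diffusion $Cx(t)+\bar Cx(t-\delta)$, the principle is valid for all delays, horizons and control terms if and only if $a=C\bar C$ or $C\bar C<a\leq C^2$.

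\vspace{2mm}

\noindent{\bf Keywords:}\quad Stochastic optimal control; stochastic differential delay equations; anticipated backward stochastic differential equation; maximum principle; $3/2$ theorem; counterexample

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 34K50, 34K11

\section{Introduction}

When the control domain is nonconvex and the control enters the diffusion, the stochastic maximum principle needs the second-order adjoint equation of Peng \cite{Peng90}. For systems with delay, the first-order adjoint equation is an {\it anticipated backward stochastic differential equation} (ABSDE for short); see Peng and Yang \cite{PY09} and Chen and Wu \cite{CW10}. The second-order equation is harder to find, because the cost of a spike variation contains the product $x_1(t)x_1(t-\delta)$ of the variational process and its delayed value.

Meng and Shi \cite{MS} used a single ABSDE, with solution $(P,Q)$, to absorb the squares of $x_1(t)$ and $x_1(t-\delta)$. Following an idea of \O ksendal and Sulem \cite{OS00}, they collected the coefficient of the remaining product in a {\it backward random differential equation} (BRDE for short). They proved their maximum condition under the assumption that its solution $K$ is identically zero. This {\it zero-solution condition} is restrictive. For instance, it fails for $dX=-aX(t-\delta)dt+v\,dB$ with terminal cost $X(T)^2$ whenever $a\neq0$.

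Later work avoids the condition by changing the adjoint equation. Meng, Shi, Wang and Zhang \cite{MSWZ} obtain a general maximum principle from coupled backward stochastic Volterra equations. Guatteri and Masiero \cite{GM23} obtain one from a limit of operator-valued backward equations. See \cite{GMW25} and \cite{Li26} for mean-field and forward-backward systems. These results describe the exact second-order term. They leave a different question: {\it for which $K$ is the finite-dimensional maximum condition of \cite{MS} itself necessary for optimality?} We know of no earlier sharp result on this question. Our contributions are as follows.

$\bullet$ We give a sufficient condition for the maximum condition of \cite{MS} (Theorem \ref{thm-criterion}). When $K$ and the linearized drift are deterministic, we find the weakest sufficient condition that depends on these data only (Theorem \ref{thm-converse}). Among conditions on a deterministic scalar $K$ alone, ``$K=0$ on $[\delta,T]$'' cannot be weakened (Corollary \ref{cor-alone}).

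$\bullet$ Information on the drift allows much more. Let the state be scalar with linearized drift $-a(t)x(t-\delta)$, let $a$ and $K$ be deterministic, and let the diffusion be arbitrary. Then each row below implies the maximum condition, and no upper bound in the table can be increased (Theorems \ref{thm-main} and \ref{thm-sharp}).
\begin{center}
\begin{tabular}{ll}
\hline
Hypothesis replacing $K\equiv0$ & Range of the gain\\
\hline
$K\leq0$ & $a\delta\leq0$\\
$\dot K\geq0$ & $a\delta\leq1/e$\\
$\dot K\geq0$ is nonincreasing & $0\leq a\delta\leq3/2$\\
$e^{\gamma t/\delta}\dot K\geq0$ is nonincreasing, $\gamma\geq0$ & $0\leq a\delta\leq\Lambda(\gamma)$\\
$\dot K(t)=\int_t^Tw\,ds$ with $w\geq0$ nonincreasing & $a\delta\leq\pi/2$, $a$ constant\\
\hline
\end{tabular}
\end{center}
Here $\Lambda(\gamma)$ is the root of an explicit equation, and $\Lambda(\gamma)>\gamma$. The theorems also allow an undelayed term in the drift. They allow random $a$ and $K$ when the diffusion does not depend on the state. For time-varying positive semidefinite matrix gains, with $\dot K$ a nonnegative nonincreasing scalar multiple of the gain, the optimal constant is $1$ (Theorem \ref{thm-multi}).

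$\bullet$ Multiplicative noise can help or hurt. For scalar {\it linear-quadratic} (LQ for short) problems with constant state coefficients and convex state costs, it can make the principle valid for every delay, and we find exactly when it does (Theorem \ref{thm-LQ}). With a random terminal weight, on the other hand, any noise $CX\,dB$ with $C\neq0$ lowers the threshold $1/e$ to $0$ (Propositions \ref{pro-positive} and \ref{pro-random}).

The three nonzero constants are classical for the equation $\dot x=-ax(t-1)$. The bound $1/e$ governs oscillation \cite{Myshkis,GL91}, the bound $3/2$ governs stability for variable $a$ \cite{Myshkis,Wright55,Yorke70}, and $\pi/2$ governs stability for constant $a$ \cite{Hayes50}. The estimate of one half-oscillation by the preceding one is taken from \cite{Myshkis,Wright55,Yorke70}. Beyond these facts we need two inequalities for which we know no reference: an optimal exponentially weighted $3/2$ theorem (Lemma \ref{lem-weighted}), and a mean-square bound that holds up to $\pi/2$ (Lemma \ref{lem-pi}).

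Section 2 proves these inequalities. Section 3 states the control problem and the variational inequality. Section 4 contains the main theorems. Sections 5 and 6 treat the multi-dimensional case and LQ problems, and Section 7 concludes.

\section{Preliminaries}

Let $B$ be a one-dimensional Brownian motion with augmented filtration $\{\F_t\}$, and let $0<\delta<T$. We write $\E_t=\E[\,\cdot\,|\F_t]$, $\|\cdot\|_m$ for the norm of $L^m(\Omega)$, $I_A$ for an indicator function, and $c$ for a generic constant. For a square matrix $R$, symmetric or not, $R\geq0$ means that $\xi^\top R\xi\geq0$ for all $\xi$. Let $\mathcal W$ be the set of nonnegative right-continuous supermartingales on $[\delta,T]$. Its deterministic members are the nonnegative, nonincreasing, right-continuous functions.

\begin{mylem}\label{lem-abel}
Let $w\in\mathcal W$, $t_0\in[\delta,T]$, and let $f$ be bounded and progressively measurable. If $V(s):=\int_{t_0}^sf\,dr\geq0$ for all $s\in[t_0,T]$, then $\E_{t_0}\int_{t_0}^Twf\,ds\geq0$.
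\end{mylem}

\begin{proof}
For a partition $(s_i)$ of $[t_0,T]$,
\[
\sum_iw(s_{i+1})\big[V(s_{i+1})-V(s_i)\big]=w(T)V(T)+\sum_iV(s_i)\big[w(s_i)-w(s_{i+1})\big].
\]
The right side has nonnegative conditional expectation given $\F_{t_0}$. As the mesh tends to zero, the left side converges in $L^1$ to $\int_{t_0}^Twf\,ds$, because $w$ is bounded and right-continuous in $L^1$.
\end{proof}

In the rest of this section the delay equals $1$. For a bounded measurable function $a$, define $\phi$ and $\psi$ by
\begin{equation}\label{phi}
\left\{\begin{aligned}
&\dot\phi(s)=-a(s)\phi(s-1),\ s>0,\qquad \phi(0)=1,\qquad \phi=0\mbox{ on }[-1,0),\\
&\psi(s)=\phi(s)\phi(s-1).
\end{aligned}\right.
\end{equation}
Then $\phi=1$ on $[0,1]$, and
\begin{equation}\label{energy}
2\int_1^ta(s)\psi(s)ds=1-\phi(t)^2,\qquad t\geq1.
\end{equation}

Suppose for a moment that $a>1/e$ is constant. For $\omega\in(0,\pi)$, the number $\lambda=\mu+i\omega$ with $\mu=-\omega\cot\omega$ satisfies $-\lambda e^\lambda=e^\mu\omega/\sin\omega$. The last expression tends to $1/e$ as $\omega\to0$, equals $\pi/2$ at $\omega=\pi/2$, and tends to infinity as $\omega\to\pi$. So we can choose $\omega$ such that $\lambda e^\lambda=-a$, with
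\begin{equation}\label{root}
\omega\leq\pi/2\mbox{ and }\mu\leq0\mbox{ if }a\leq\pi/2,\qquad \mu>0\mbox{ if }a>\pi/2.
\end{equation}
The usual spectral projection (see \cite{HV93}) then reads
\begin{equation}\label{projection}
\phi(t)+\lambda\int_0^1e^{\lambda r}\phi(t-r)dr=e^{\lambda t},\qquad t\geq0.
\end{equation}
Indeed, the left side equals $1$ at $t=0$, and its derivative is $\lambda$ times itself.

The next lemma is classical. We include its short proof.

\begin{mylem}\label{lem-classical}
(i) If $a\leq0$, then $\psi$ is nondecreasing on $[1,\infty)$. If $a\leq1/e$, then $\phi>0$ on $[0,\infty)$.

(ii) If $a>1/e$ is constant, then $\phi$ takes negative values. If moreover $a>\pi/2$, then $\int_0^t\phi^2ds$ grows at least exponentially in $t$.
\end{mylem}

\begin{proof}
(i) If $a\leq0$, the method of steps shows that $\phi$ is positive and nondecreasing on $[0,\infty)$. Let $a\leq1/e$ and put $y(s)=e^s\phi(s)$. Suppose that $y$ is nondecreasing on $[0,m]$, as it is for $m=1$. On $[m,m+1]$ we have $\dot y(s)\geq y(s)-y(s-1)\geq y(s)-y(m)$. Hence $y\geq y(m)$ and $\dot y\geq0$ there, and induction applies.

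(ii) For $r\in[0,1]$, the imaginary part of $\lambda e^{\lambda r}=-ae^{-\lambda(1-r)}$ is nonnegative. If $\phi\geq0$, then (\ref{projection}) would give $\sin\omega t\geq0$ for all $t\geq0$, which is false. Also, (\ref{projection}) gives $\int_0^te^{2\mu s}ds\leq c\int_0^t\phi^2ds$, and $\mu>0$ when $a>\pi/2$.
\end{proof}

Now let $0\leq a(\cdot)\leq\alpha$ with $\alpha\geq1$. We divide $\phi$ into half-oscillations, starting from $z_0=0$. Suppose that $(-1)^j\phi$ is nonnegative and nondecreasing on $[z_j,z_j+1]$, and put $m_j=|\phi(z_j+1)|$. If $m_j=0$, then $\phi=0$ on $[z_j,\infty)$ and we stop. Otherwise let $z_{j+1}$ be the first zero of $\phi$ after $z_j+1$. If there is none, we put $z_{j+1}=\infty$ and stop. By (\ref{phi}), $(-1)^j\phi$ is nonincreasing between $z_j+1$ and $z_{j+1}+1$, so the construction can be repeated.

Thus $|\phi|\leq m_j$ between $z_j$ and $z_{j+1}$. For each finite $z_j$ with $j\geq1$, we have $\psi\geq0$ on $[z_{j-1}+1,z_j]$ and $\psi\leq0$ on $[z_j,z_j+1]$. Moreover,
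\begin{equation}\label{envelope}
|\phi(z_j-r)|\leq m_{j-1}f_\alpha(r)\quad\mbox{for }0\leq r\leq z_j-z_{j-1},\qquad f_\alpha(r):=\min(1,\alpha r).
\end{equation}
For $r\leq r_0:=z_j-z_{j-1}-1$ this holds because $|\dot\phi|\leq\alpha m_{j-1}$ on $[z_{j-1}+1,z_j]$. Taking $r=r_0$ shows that $\alpha r_0\geq1$, so it holds for the larger $r$ as well.

For $\alpha\geq1$ and $\gamma\geq0$, define
\begin{equation}\label{F}
F(\alpha,\gamma)=\int_0^1re^{\gamma r/\alpha}dr-\alpha^2\int_0^1e^{-\gamma s}f_\alpha(1-s)\int_0^sf_\alpha(1-r)dr\,ds.
\end{equation}
This function is continuous and strictly increasing in $\gamma$. It is strictly decreasing in $\alpha$, with limit $-\infty$. Since $\int_0^1f_{3/2}\,dr=2/3$, we have $F(3/2,0)=0$. Let $\Lambda(\gamma)$ be the unique zero of $F(\cdot,\gamma)$. For $\gamma\geq1$ we have $F(\gamma,\gamma)>1-\gamma^2\int_0^\infty se^{-\gamma s}ds=0$. Therefore
\begin{equation}\label{Lambda}
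\Lambda(0)=3/2,\qquad \Lambda\mbox{ is increasing},\qquad \Lambda(\gamma)>\gamma.
\end{equation}

\begin{mylem}\label{lem-weighted}
Let $\gamma\geq0$. If $0\leq a(\cdot)\leq\Lambda(\gamma)$, then
\begin{equation}\label{weighted}
\int_1^te^{-\gamma s}\psi(s)ds\geq0\quad\mbox{and}\quad\int_1^te^{-\gamma s}a(s)\psi(s)ds\geq0,\qquad t\geq1.
\end{equation}
If $a>\Lambda(\gamma)$ is constant, both integrals are negative at $t=2+1/a$.
\end{mylem}

\begin{proof}
Put $\alpha=\Lambda(\gamma)$ and $g(s)=e^{-\gamma s}[a(s)\psi^+(s)-\alpha\psi^-(s)]$. Both $e^{-\gamma s}\alpha\psi$ and $e^{-\gamma s}a\psi$ dominate $g$, so it suffices to show that $\int_1^tg\,ds\geq0$.

Fix a finite $z_j$ with $j\geq1$, and write $m=m_{j-1}$. On $[z_{j-1}+1,z_j]$ the function $|\phi|$ decreases from $m$ to $0$, and $a\psi=-|\phi|\frac{d}{ds}|\phi|$. By (\ref{envelope}), $z_j-s\geq|\phi(s)|/(\alpha m)$ there. The substitution $r=|\phi(s)|/m$ gives
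\begin{equation}\label{gain}
\int_{z_{j-1}+1}^{z_j}g\,ds\geq e^{-\gamma z_j}m^2\int_0^1re^{\gamma r/\alpha}dr.
\end{equation}
For $s\in[0,1]$, (\ref{envelope}) and (\ref{phi}) give
\begin{equation}\label{loss}
|\phi(z_j+s-1)|\leq mf_\alpha(1-s),\qquad |\phi(z_j+s)|\leq\alpha m\int_0^sf_\alpha(1-r)dr.
\end{equation}
Hence the integral of $g$ over the block $[z_{j-1}+1,z_j+1]$ is at least $e^{-\gamma z_j}m^2F(\alpha,\gamma)=0$. On this block $g$ is first nonnegative and then nonpositive, so its integral over any initial part of the block is nonnegative too. The blocks are consecutive, start at $1$, and have length at least $1$. If there are only finitely many, then $g\geq0$ on the rest of $[1,\infty)$. This proves (\ref{weighted}).

Finally let $a>\Lambda(\gamma)$ be constant, and take $\alpha=a$. Then $z_1=1+1/a$, and (\ref{gain}) and (\ref{loss}) are equalities for $j=1$. So $a\int_1^{z_1+1}e^{-\gamma s}\psi\,ds=e^{-\gamma z_1}F(a,\gamma)<0$.
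\end{proof}

For constant $a\geq1$ we have $\phi(2+1/a)=1/2-a$. Thus the bound $|\phi|\leq1$ is lost beyond $3/2$. It survives in mean square up to $\pi/2$.

\begin{mylem}\label{lem-pi}
If $a\in[0,\pi/2]$ is constant, then $\int_0^t\phi(s)^2ds\leq t$ for all $t\geq0$.
\end{mylem}

\begin{proof}
For $a\leq3/2$ we have $|\phi|\leq1$, by (\ref{energy}) and Lemma \ref{lem-weighted} with $\gamma=0$. Let $3/2<a\leq\pi/2$, and take $\alpha=a$.

We first show that $|\phi|\leq11/10$. For a finite $z_j$ with $j\geq1$, put $g(r)=a|\phi(z_j-r)|$ on $[0,1]$. Then $\int_0^1g\,dr=m_j>0$, and $g(r)\leq a^2m_{j-1}r$ by (\ref{envelope}). Since $|\lambda|=ae^{-\mu}$, identity (\ref{projection}) at $t=z_j$ gives $|\int_0^1e^{\lambda r}g\,dr|=e^{\mu(z_j+1)}$. By (\ref{root}), $e^{\mu r}\geq e^\mu$ and $\cos(\omega(r-\frac23))>0$ on $[0,1]$. Therefore
\[
1\geq e^{\mu z_j}\geq\int_0^1\cos\big(\omega(r-\tfrac23)\big)g(r)dr
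\geq m_j-\frac{\omega^2a^2m_{j-1}}{2}\int_0^1(r-\tfrac23)^2r\,dr
=m_j-\frac{\omega^2a^2}{72}m_{j-1}.
\]
As $(\pi/2)^4/72<1/11$ and $m_0=1$, induction gives $m_j\leq11/10$. In particular $|\dot\phi|<2$.

On $[0,z_1]$ we have $|\phi|\leq1$. It remains to show that $\int_{z_j}^t(1-\phi^2)ds\geq0$ for $j\geq1$ and $t$ between $z_j$ and $z_{j+1}$. In this range $|\phi|$ first increases and then decreases. So the set where $|\phi|>1$, if nonempty, is an interval $(s_1,s_2)$. From $|\dot\phi|<2$ we get $s_1\geq z_j+1/2$ and
\[
\int_{z_j}^{s_1}(1-\phi^2)ds\geq\int_0^{1/2}(1-4r^2)dr=\frac13.
\]
For $s_1+1<s<s_2$ the derivative of $|\phi|$ is less than $-3/2$, so $s_2-s_1\leq16/15$. Hence $\int_{s_1}^{s_2}(\phi^2-1)ds\leq\frac{21}{100}\cdot\frac{16}{15}<\frac13$, which completes the proof.
\end{proof}

\section{Problem formulation and variational inequality}

Let $\U\subseteq\R^k$ be nonempty, and let $\mathcal U_{ad}$ be the set of $\U$-valued, square-integrable, predictable processes. The state $X(t)\in\R^n$ solves
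\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,X(t),X(t-\delta),v(t),v(t-\delta))dt\\
&\quad+\sigma(t,X(t),X(t-\delta),v(t),v(t-\delta))dB(t),\quad t\in[0,T],\\
X&=x_0\mbox{ on }[-\delta,0],\qquad v=v_0\mbox{ on }[-\delta,0).
\end{aligned}\right.
\end{equation}
We minimize, over $\mathcal U_{ad}$,
\begin{equation}\label{cost}
J(v(\cdot))=\E\bigg[\int_0^Tl(t,X(t),X(t-\delta),v(t),v(t-\delta))dt+h(X(T))\bigg].
\end{equation}
The following assumption is in force throughout.

\textbf{(A1)} (i) The coefficients may be random: $b,\sigma,l$ are progressively measurable and $h$ is $\F_T$-measurable. They are twice differentiable in $(x,x_\delta)$, and they and these derivatives are continuous in $(x,x_\delta,v,v_\delta)$.

(ii) The first and second derivatives of $b,\sigma$ and the second derivatives of $l,h$ are bounded. The values of $b,\sigma,l,h,l_x,l_{x_\delta},h_x$ at $x=x_\delta=0$ are bounded.

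(iii) The initial paths are deterministic, $x_0$ is continuous, and $v_0$ is $\U$-valued and square-integrable.

\vspace{1mm}

Let $(u(\cdot),x(\cdot))$ be an optimal pair, and put $G=l+p^\top b+q^\top\sigma$. Symbols such as $b_x(t)$ and $G_{xx}(t)$ denote values along the optimal pair and the adjoint processes. The matrix $G_{x_\delta x}$ has entries $\partial^2G/\partial x_\delta^i\partial x^j$. All these processes are set to zero after $T$. The three adjoint equations of \cite{MS} are
\begin{equation}\label{adj1}
-dp(t)=\big\{G_x(t)+\E_t[G_{x_\delta}(t+\delta)]\big\}dt-q(t)dB(t),\qquad p(T)=h_x(x(T)),
\end{equation}
\begin{equation}\label{adj2}
\left\{\begin{aligned}
-dP(t)&=\Big\{\big(b_x^\top P+Pb_x+\sigma_x^\top P\sigma_x+\sigma_x^\top Q+Q\sigma_x+G_{xx}\big)(t)\\
&\qquad+\E_t\big[\big(\sigma_{x_\delta}^\top P\sigma_{x_\delta}+G_{x_\delta x_\delta}\big)(t+\delta)\big]\Big\}dt-Q(t)dB(t),\\
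P(T)&=h_{xx}(x(T)),
\end{aligned}\right.
\end{equation}
\begin{equation}\label{BRDE}
-\dot K(t)=\big(b_{x_\delta}^\top P+\sigma_{x_\delta}^\top P\sigma_x+\sigma_{x_\delta}^\top Q+G_{x_\delta x}\big)(t),\qquad K(T)=0.
\end{equation}
By \cite{PY09}, the ABSDEs (\ref{adj1}) and (\ref{adj2}) have unique adapted solutions with $p,P$ continuous on $[0,T]$ and $\E[\sup_t(|p|^2+|P|^2)+\int_0^T(|q|^2+|Q|^2)dt]<\infty$. Uniqueness shows that $P$ and $Q$ are symmetric. The process $\dot K$ is adapted and square-integrable, although $K$ need not be adapted.

For $\theta=b,\sigma,G$, let $\Delta\theta(t;v,v_\delta)$ be the change in $\theta(t)$ when $(u(t),u(t-\delta))$ is replaced by $(v,v_\delta)$. Put $\Delta H=\Delta G+\frac12\Delta\sigma^\top P\Delta\sigma$. The {\it maximum condition} of \cite{MS} states that, for a.e.\ $\tau\in[0,T]$ and every $v\in\U$, almost surely
\begin{equation}\label{MC}
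\Delta H(\tau;v,u(\tau-\delta))+\E_\tau\big[\Delta H(\tau+\delta;u(\tau+\delta),v)\big]I_{[0,T-\delta)}(\tau)\geq0.
\end{equation}
Theorems 4.1 and 5.1 of \cite{MS} assert (\ref{MC}) when $K\equiv0$.

Fix $v(\cdot)\in\mathcal U_{ad}$, $\tau\in[0,T)$ and $0<\varepsilon<\delta$. Let $u^\varepsilon$ equal $v$ on $[\tau,\tau+\varepsilon]$ and $u$ elsewhere, and write $\Delta\theta(t)=\Delta\theta(t;u^\varepsilon(t),u^\varepsilon(t-\delta))$. With $E_\varepsilon=[\tau,\tau+\varepsilon]\cup[\tau+\delta,\tau+\delta+\varepsilon]$, we have
\begin{equation}\label{spike}
|\Delta b(t)|+|\Delta\sigma(t)|\leq c\,x^*I_{E_\varepsilon}(t),\qquad x^*:=1+\sup_t|x(t)|,
\end{equation}
and $x^*$ has moments of all orders. The first-order variational equation is
\begin{equation}\label{x1}
dx_1=\big[b_xx_1+b_{x_\delta}x_{1\delta}+\Delta b\big]dt+\big[\sigma_xx_1+\sigma_{x_\delta}x_{1\delta}+\Delta\sigma\big]dB,\qquad x_1=0\mbox{ on }[-\delta,0],
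\end{equation}
where $x_{1\delta}(t)=x_1(t-\delta)$. We quote the standard expansion of the cost. It consists of Lemmas 3.1 and 3.2 of \cite{MS} and the duality with (\ref{adj1}). For vector states and random coefficients, see \cite[Lemmas 3.1, 3.2 and 4.1]{MSWZ}. It involves no assumption on $K$.

\begin{mypro}\label{pro-expansion}
For every $m\geq1$ we have $\E\sup_t|x_1(t)|^{2m}=O(\varepsilon^m)$. Moreover,
\begin{equation*}\begin{aligned}
J(u^\varepsilon)-J(u)&=\E\int_0^T\Big[\Delta G+\tfrac12x_1^\top G_{xx}x_1+x_{1\delta}^\top G_{x_\delta x}x_1+\tfrac12x_{1\delta}^\top G_{x_\delta x_\delta}x_{1\delta}\Big]dt\\
&\quad+\tfrac12\E\big[x_1(T)^\top h_{xx}(x(T))x_1(T)\big]+o(\varepsilon).
\end{aligned}\end{equation*}
\end{mypro}

The next step is also from \cite{MS}, except that we keep the cross term.

\begin{mylem}\label{lem-VI}
The following variational inequality holds:
\begin{equation}\label{VI}
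\E\int_0^T\Delta H(t)dt\geq\E\int_0^Tx_1(t-\delta)^\top\dot K(t)x_1(t)dt+o(\varepsilon).
\end{equation}
\end{mylem}

\begin{proof}
Apply It\^o's formula to $x_1^\top Px_1$, take expectations, and shift the anticipated term of (\ref{adj2}) by $\delta$. This gives
\begin{equation*}\begin{aligned}
\E\big[x_1(T)^\top P(T)x_1(T)\big]=\E\int_0^T\Big[&\Delta\sigma^\top P\Delta\sigma-x_1^\top G_{xx}x_1-x_{1\delta}^\top G_{x_\delta x_\delta}x_{1\delta}\\
&+2x_{1\delta}^\top\big(b_{x_\delta}^\top P+\sigma_{x_\delta}^\top P\sigma_x+\sigma_{x_\delta}^\top Q\big)x_1\Big]dt+r_\varepsilon,
\end{aligned}\end{equation*}
where $r_\varepsilon$ collects the terms with exactly one factor $\Delta b$ or $\Delta\sigma$. By (\ref{spike}),
\[
|r_\varepsilon|\leq c\sqrt\varepsilon\,\big\|x^*\sup_t|x_1(t)|\big\|_2\Big(\E\int_{E_\varepsilon}(|P|^2+|Q|^2)dt\Big)^{1/2}=o(\varepsilon).
\]
Now use Proposition \ref{pro-expansion}, equation (\ref{BRDE}) and $J(u^\varepsilon)\geq J(u)$.
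\end{proof}

\section{Global maximum principle}

For an adapted process $N$, consider the equation
\begin{equation}\label{linear}
z(s)=N(s)+\int_0^s\big[b_xz(r)+b_{x_\delta}z(r-\delta)\big]dr+\int_0^s\big[\sigma_xz(r)+\sigma_{x_\delta}z(r-\delta)\big]dB(r),
\end{equation}
with $z=0$ on $[-\delta,0)$. For $m\geq2$, the Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{estimate}
\|z(s)-N(s)\|_m^2\leq c\int_0^T\|N(r)\|_m^2dr.
\end{equation}
Let $Y(\cdot,t)$ be the matrix solution for $N=I_{[t,T]}\,\mathrm{Id}$. Let $\Phi(\cdot,t)$ be defined in the same way, but without the stochastic integral. Then $\Phi$ is bounded, and $\Phi(s,t)$ is continuous in $t$ for $t\neq s$. Put
\begin{equation}\label{D}
\mathcal D(t)=\int_0^TY(s-\delta,t)^\top\dot K(s)Y(s,t)ds,\qquad D(t)=\int_0^T\Phi(s-\delta,t)^\top\dot K(s)\Phi(s,t)ds.
\end{equation}
Both integrands vanish for $s<t+\delta$. The noise can be removed from our criterion under the following assumption on the optimal pair.

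\textbf{(A2)} Either (a) $b_x(\cdot)$, $b_{x_\delta}(\cdot)$ and $K(\cdot)$ are deterministic, or (b) $\sigma_x(\cdot)=\sigma_{x_\delta}(\cdot)=0$.

\begin{mythm}\label{thm-criterion}
The maximum condition (\ref{MC}) holds in each of the following cases:

(i) $\E_t\mathcal D(t)\geq0$ for all $t\in[0,T]$;

(ii) \textbf{(A2)} holds and $\E_tD(t)\geq0$ for all $t\in[0,T]$.
\end{mythm}

Part (i) expresses that $P$ dominates the exact second-order term studied in \cite{MSWZ,GM23}. We give a direct proof that does not use their adjoint equations.

\begin{proof}
(i) Put $\tau_1=\tau$, $\tau_2=\tau+\delta$, $t_i=\tau_i+\varepsilon$ and $\xi_i=\int_{\tau_i}^{t_i}\Delta\sigma\,dB$. Omit the index $2$ if $\tau_2\geq T$, and take $\varepsilon$ so small that the remaining $t_i$ are less than $T$. By (\ref{spike}), $\|\xi_i\|_m=O(\sqrt\varepsilon)$ for every $m$.

Let $y(s)=\sum_iY(s,t_i)\xi_i$. Then $x_1-y$ solves (\ref{linear}) with
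\[
N(s)=\int_0^s\Delta b\,dr+\int_0^s\Delta\sigma\,dB-\sum_i\xi_iI_{[t_i,T]}(s),\qquad \|N(s)\|_4\leq c\varepsilon+c\sqrt\varepsilon I_{E_\varepsilon}(s).
\]
By (\ref{estimate}), $\|x_1(s)-y(s)\|_4$ obeys the same bound. Also $\|x_1(s)\|_4+\|y(s)\|_4\leq c\sqrt\varepsilon$. So replacing $x_1$ by $y$ on the right of (\ref{VI}) causes an error of at most
\[
c\varepsilon\int_0^T\|\dot K(s)\|_2\big[\sqrt\varepsilon+I_{E_\varepsilon}(s)+I_{E_\varepsilon}(s-\delta)\big]ds=o(\varepsilon).
\]
After this replacement the expectation equals $\sum_i\E[\xi_i^\top\mathcal D(t_i)\xi_i]+\E[\xi_1^\top R_\varepsilon\xi_2]$, where
\[
R_\varepsilon=\int_0^T\Big[Y(s-\delta,t_1)^\top\dot K(s)Y(s,t_2)+Y(s,t_1)^\top\dot K(s)^\top Y(s-\delta,t_2)\Big]ds.
\]
The sum is nonnegative, because $\xi_i$ is $\F_{t_i}$-measurable.

For the last term, (\ref{estimate}) gives $\|Y(s,t)\|_8\leq c$ and $\|Y(s,t_i)-Y(s,\tau_i)\|_8\leq c\sqrt\varepsilon+cI_{E_\varepsilon}(s)$. Hence $R_\varepsilon\to R_0$ in $L^{4/3}$. The matrix $\xi_1\xi_2^\top$ is $\F_{t_2}$-measurable, has zero conditional mean given $\F_{\tau_2}$, and is $O(\varepsilon)$ in $L^4$. Therefore
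\[
\big|\E[\xi_1^\top R_\varepsilon\xi_2]\big|\leq c\varepsilon\big(\|R_\varepsilon-R_0\|_{4/3}+\|\E_{t_2}R_0-\E_{\tau_2}R_0\|_{4/3}\big)=o(\varepsilon).
\]
We conclude that $\E\int_0^T\Delta H\,dt\geq o(\varepsilon)$.

Let $\Xi(\tau,v)$ be the left side of (\ref{MC}). Take $v\in\U$, a rational $\tau_0$ and $A\in\F_{\tau_0}$. Let $v(\cdot)$ equal $v$ on $(\tau_0,T]\times A$ and $u(\cdot)$ elsewhere. For $\tau>\tau_0$, the inequality just proved reads $\int_\tau^{\tau+\varepsilon}\E[I_A\Xi(t,v)]dt\geq o(\varepsilon)$. So $\E[I_A\Xi(\tau,v)]\geq0$ for a.e.\ $\tau>\tau_0$. Let $A$ run through a countable algebra generating $\F_{\tau_0}$ up to null sets, and $v$ through a countable dense subset of $\U$. Letting $\tau_0\uparrow\tau$ and using continuity in $v$, we obtain (\ref{MC}).

(ii) In case (b) we have $\mathcal D=D$. In case (a), fix $t$ and put $Z(r)=\sigma_x(r)Y(r,t)+\sigma_{x_\delta}(r)Y(r-\delta,t)$. Since $\Phi$ is deterministic, variation of constants gives $Y(s,t)=\Phi(s,t)+\int_t^s\Phi(s,r)Z(r)dB(r)$ for $s\geq t$. By It\^o's isometry,
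\[
\E_t\mathcal D(t)=D(t)+\E_t\int_t^TZ(r)^\top D(r)Z(r)dr\geq0.
\]
Thus (i) applies.
\end{proof}

For deterministic data, part (ii) cannot be improved.

\begin{mythm}\label{thm-converse}
Let $\beta,\bar\beta$ be bounded measurable deterministic $n\times n$ matrix functions, and let $K$ be a deterministic Lipschitz matrix function with $K(T)=0$. Define $D$ by (\ref{D}) with $b_x=\beta$ and $b_{x_\delta}=\bar\beta$. The following are equivalent:

(i) In every problem, each optimal pair along which $b_x=\beta$, $b_{x_\delta}=\bar\beta$ and (\ref{BRDE}) has the solution $K$ satisfies (\ref{MC}).

(ii) $D(t)\geq0$ for all $t\in[0,T]$.

\noindent If (ii) fails, there is a counterexample to (i) that is an LQ problem with deterministic coefficients, $\U=\{0,1\}$, a state-independent diffusion and a unique optimal control.
\end{mythm}

\begin{proof}
Theorem \ref{thm-criterion} shows that (ii) implies (i). If (ii) fails, then for some $\xi\in\R^n$ the continuous function $d(t)=\xi^\top D(t)\xi$ is negative on a set $S$ of positive measure. Put $r=d/2$ on $S$ and $r=d+1$ elsewhere. With $\U=\{0,1\}$ and zero initial data, consider
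\begin{equation*}\begin{aligned}
dX(t)&=\big[\beta(t)X(t)+\bar\beta(t)X(t-\delta)\big]dt+\xi v(t)dB(t),\\
J(v(\cdot))&=\E\int_0^T\big[r(t)v(t)-X(t-\delta)^\top\dot K(t)X(t)\big]dt.
\end{aligned}\end{equation*}
Here $X(s)=\int_0^s\Phi(s,t)\xi v(t)dB(t)$ and $v^2=v$, so $J(v(\cdot))=\E\int_0^T(r-d)v\,dt$. Since $r>d$, the unique optimal control is $u=0$. Along it $x,p,q,P,Q$ all vanish, and (\ref{BRDE}) has the solution $K$. Condition (\ref{MC}) with $v=1$ reads $r(\tau)\geq0$, which is false on $S$.
\end{proof}

For the rest of this section, $n=1$.

\begin{mycor}\label{cor-alone}
Let $K$ be deterministic and Lipschitz with $K(T)=0$. Then (\ref{MC}) holds for all optimal pairs with this $K$, in all problems, if and only if $K=0$ on $[\delta,T]$.
\end{mycor}

\begin{proof}
If $K=0$ on $[\delta,T]$, then $\mathcal D=0$. Otherwise $T_1:=\sup\{t:K(t)\neq0\}>\delta$, and there is $t_1\in[\max(\delta,T_1-\delta),T_1)$ with $\int_{t_1}^{T_1}K\,ds\neq0$. For $\beta=0$ and a constant $\bar\beta=-a$,
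\begin{equation}\label{first-step}
D(t_1-\delta)=\int_{t_1}^{T_1}\dot K(s)\big[1-a(s-t_1)\big]ds=-K(t_1)+a\int_{t_1}^{T_1}K(s)ds.
\end{equation}
This is negative for a suitable $a$, and Theorem \ref{thm-converse} applies.
\end{proof}

So any further relaxation must use information about the system. For $t\in[\delta,T]$, define
\begin{equation}\label{gauge}
a(t)=-b_{x_\delta}(t)\frac{\rho(t-\delta)}{\rho(t)},\qquad \kappa(t)=\rho(t)\rho(t-\delta)\dot K(t),\qquad\mbox{where }\rho(t)=\exp\int_0^tb_x(s)ds.
\end{equation}
When $b_x=0$, these are simply $a=-b_{x_\delta}$ and $\kappa=\dot K$. The next two theorems are the main results of this paper.

\begin{mythm}\label{thm-main}
Let $n=1$ and let \textbf{(A2)} hold. Each of the following conditions on $[\delta,T]$ implies the maximum condition (\ref{MC}):

(i) $\E_t\int_t^T\kappa\,ds\geq0$ for all $t$, and $a\delta\leq0$;

(ii) $\kappa\geq0$, and $a\delta\leq1/e$;

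(iii) $\kappa(t)=e^{-\gamma t/\delta}[w_0(t)+a(t)w_1(t)]$ for a constant $\gamma\geq0$ and some $w_0,w_1\in\mathcal W$, and $0\leq a\delta\leq\Lambda(\gamma)$;

(iv) $\kappa(t)=\E_t\int_t^Tw\,ds$ for some $w\in\mathcal W$, and $a$ is a constant with $a\delta\leq\pi/2$.
\end{mythm}

\begin{proof}
By Theorem \ref{thm-criterion}, it suffices to show that $\E_tD(t)\geq0$ for $t<T-\delta$. Write $\Phi(s,t)=\rho(s)\rho(t)^{-1}\phi_t(s)$. Then $\phi_t=1$ on $[t,t+\delta]$, and $\dot\phi_t(s)=-a(s)\phi_t(s-\delta)$ afterwards. Thus, path by path, $r\mapsto\phi_t(t+\delta r)$ solves (\ref{phi}) with coefficient $\delta a(t+\delta r)$. The process $\psi_t(s)=\phi_t(s)\phi_t(s-\delta)$ is bounded and adapted, and
\begin{equation}\label{Dscalar}
\rho(t)^2\,\E_tD(t)=\E_t\int_{t+\delta}^T\kappa(s)\psi_t(s)ds.
\end{equation}

(i) Put $R(s)=\int_s^T\kappa\,dr$. The integral in (\ref{Dscalar}) equals $R(t+\delta)+\int_{t+\delta}^TR\dot\psi_t\,ds$. Here $\dot\psi_t$ is bounded and adapted, and it is nonnegative by Lemma \ref{lem-classical}. Since $\E_sR(s)\geq0$, the claim follows.

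(ii) Here $\psi_t\geq0$ by Lemma \ref{lem-classical}.

(iii) Apply Lemma \ref{lem-abel}, with $t_0=t+\delta$, to $w_0$ and $f=e^{-\gamma s/\delta}\psi_t$, and then to $w_1$ and $f=e^{-\gamma s/\delta}a\psi_t$. Its hypothesis is (\ref{weighted}).

(iv) If $a\leq0$, use (ii). If $a>0$, then by Fubini's theorem and (\ref{energy}) the right side of (\ref{Dscalar}) equals
\[
\E_t\int_{t+\delta}^Tw(r)\int_{t+\delta}^r\psi_t(s)ds\,dr=\frac1{2a}\E_t\int_{t+\delta}^Tw(r)\big[1-\phi_t(r)^2\big]dr.
\]
This is nonnegative by Lemmas \ref{lem-abel} and \ref{lem-pi}.
\end{proof}

\begin{mythm}\label{thm-sharp}
The bounds $0$, $1/e$, $\Lambda(\gamma)$ and $\pi/2$ in Theorem \ref{thm-main} are optimal. More precisely, fix one of the four cases, $\delta>0$, and a constant $a$ such that $a\delta$ exceeds the bound. Then there are a horizon $T$ and an LQ problem with deterministic coefficients, $\U=\{0,1\}$ and state equation $dX=-aX(t-\delta)dt+v\,dB$, such that $\kappa$ satisfies the hypothesis of that case and the unique optimal control violates (\ref{MC}). In case (iv) one can take $\kappa(t)=(T-t)^m$ for any prescribed integer $m\geq1$.
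\end{mythm}

\begin{proof}
By the proof of Theorem \ref{thm-converse}, it suffices to find $T$ and a deterministic Lipschitz $K$ of the required type with $D(0)<0$. Rescaling time, we may take $\delta=1$. Then $D(0)=\int_1^T\dot K\psi\,ds$.

(i) Take $T=2$ and $K(t)=-(t-1)^+(2-t)$. By (\ref{first-step}), $D(0)=-a/6$.

(ii) By Lemma \ref{lem-classical}, $z_1$ is finite, and $\psi<0$ on $(z_1,z_1+1)$. Take $T=z_1+1$ and $\dot K=I_{(z_1,T)}$.

(iii) Take $T=2+1/a$ and $\dot K(t)=e^{-\gamma t}$, and use the last assertion of Lemma \ref{lem-weighted}.

(iv) Take $\dot K(t)=(T-t)^m$. Integration by parts and (\ref{energy}) give
\[
2aD(0)=m\int_0^T(T-s)^{m-1}\big[1-\phi(s)^2\big]ds\leq T^m-m\int_0^{T-1}\phi^2ds.
\]
By Lemma \ref{lem-classical}, this is negative for large $T$.
\end{proof}

\begin{Remark}
The last assertion of Theorem \ref{thm-sharp} shows that the hierarchy stops at $\pi/2$. Alternating signs for any finite number of further derivatives of $K$ do not raise the threshold.
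\end{Remark}

In the following class of problems, no hypothesis on $K$ is needed.

\begin{mycor}\label{cor-convex}
Let $n=1$ and let $\sigma$ be independent of $(x,x_\delta)$. Suppose that along the optimal pair $G_{x_\delta x}=0$ and $G_{xx},G_{x_\delta x_\delta},h_{xx}\geq0$. If $0\leq a\delta\leq3/2$, then (\ref{MC}) holds.
\end{mycor}

\begin{proof}
By (\ref{adj2}), $\rho^2P$ is a continuous supermartingale with nonnegative terminal value. By (\ref{BRDE}), $\kappa=a\rho^2P$. Apply Theorem \ref{thm-main} (iii) with $\gamma=0$ and $w_0=0$.
\end{proof}

The hypotheses on $G$ and $h$ can often be checked without knowing the optimal pair. They hold if $b$ is affine in $(x,x_\delta)$, with coefficients that may depend on the controls, $h$ is convex, and $l$ is the sum of a function convex in $x$ and free of $x_\delta$ and one convex in $x_\delta$ and free of $x$.

Without \textbf{(A2)} we have the following result. Proposition \ref{pro-random} will show that its sign condition on $b_{x_\delta}$ is optimal.

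\begin{mypro}\label{pro-positive}
Let $n=1$. If $\sigma_{x_\delta}(\cdot)=0$, $b_{x_\delta}(\cdot)\geq0$ and $\dot K\geq0$, then (\ref{MC}) holds.
\end{mypro}

\begin{proof}
Let $Z>0$ solve $dZ=b_xZ\,ds+\sigma_xZ\,dB$ with $Z(t)=1$. Then
\begin{equation}\label{YZ}
Y(s,t)=Z(s)\Big[1+\int_t^sZ(r)^{-1}b_{x_\delta}(r)Y(r-\delta,t)dr\Big],\qquad s\geq t.
\end{equation}
The method of steps gives $Y\geq0$. Hence $\mathcal D\geq0$, and Theorem \ref{thm-criterion} applies.
\end{proof}

\section{Multi-dimensional case}

Theorems \ref{thm-criterion} and \ref{thm-converse} hold in every dimension, but the constant $3/2$ does not carry over. Suppose that, along the optimal pair,
\begin{equation}\label{multi}
b_x=0,\qquad b_{x_\delta}(t)=-A(t),\qquad A(t)=A(t)^\top\geq0,\qquad \dot K=wA\mbox{ on }[\delta,T],\quad w\in\mathcal W.
\end{equation}
The condition on $K$ holds, for example, when $b$ is affine in the state, $\sigma$ and $l$ do not depend on the state, and $h(x)=|x|^2$. For $n=1$, Section 4 shows that the optimal bound on $A\delta$ is $3/2$. Below, $|A|$ is the operator norm.

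\begin{mythm}\label{thm-multi}
Let \textbf{(A2)} and (\ref{multi}) hold. If $|A(t)|\delta\leq1$ for all $t$, then (\ref{MC}) holds. For each $n\geq2$, the constant $1$ cannot be replaced by a larger one, even for smooth deterministic $A$ and $w\equiv1$.
\end{mythm}

\begin{proof}
In studying $D$ we may take $\delta=1$. For $\xi\in\R^n$ and $y(s)=\Phi(s,t)\xi$, we have
\begin{equation}\label{multi-energy}
2\int_{t+1}^sy(r-1)^\top A(r)y(r)dr=|\xi|^2-|y(s)|^2,\qquad s\geq t+1.
\end{equation}
Suppose that $|A|\leq1$, so that $A^2\leq A$. We use a standard energy estimate. For $s>t+1$,
\[
\dot y(s)^\top y(s)=\dot y(s)^\top y(s-1)+\dot y(s)^\top\int_{s-1}^s\dot y\,dr\leq-\frac12|\dot y(s)|^2+\frac12\int_{s-1}^s|\dot y|^2dr.
\]
Since $\dot y=0$ on $(t,t+1)$, integration gives $|y(s)|\leq|\xi|$. By (\ref{multi-energy}) and Lemma \ref{lem-abel}, $\E_tD(t)\geq0$, and Theorem \ref{thm-criterion} applies.

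Now let $\alpha>1$. It suffices to treat $n=2$, since $A$ can be padded with zeros. Identify $\R^2$ with the complex plane. For $\lambda=\mu+i\omega$, put $\zeta=-\lambda e^\lambda$ and $\nu=|\zeta|^2/\mathrm{Re}\,\zeta$. At $\mu=0$ we have $\nu=\omega/\sin\omega$. So we can choose small $\omega>0$ and then small $\mu>0$ with $0<\nu<\alpha$.

Let $A(s)$ be $\nu$ times the orthogonal projection onto the real line spanned by $\zeta e^{\lambda(s-1)}$. Then $A(s)e^{\lambda(s-1)}=\zeta e^{\lambda(s-1)}$. Hence $y(s)=e^{\lambda s}$ is an unbounded solution of $\dot y(s)=-A(s)y(s-1)$. For $s\geq1$,
\[
y(s)=\Phi(s,0)y(0)-\int_0^1\Phi(s,r)A(r)y(r-1)dr.
\]
Therefore $|\Phi(T,t)\xi|>|\xi|$ for some $T$, $t$ and $\xi$. With $\dot K=A$, identity (\ref{multi-energy}) gives $\xi^\top D(t)\xi<0$. Theorem \ref{thm-converse} provides the counterexample.
\end{proof}

\section{Solvable LQ examples}

Let $n=1$, let $a,C,\bar C$ be constants, and consider
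\begin{equation}\label{LQ}
\left\{\begin{aligned}
dX(t)&=\big[-aX(t-\delta)+f(t,v(t),v(t-\delta))\big]dt\\
&\quad+\big[CX(t)+\bar CX(t-\delta)+g(t,v(t),v(t-\delta))\big]dB(t),\\
J(v(\cdot))&=\E\bigg\{\int_0^T\Big[\frac L2X(t)^2+r(t,v(t),v(t-\delta))\Big]dt+\frac M2X(T)^2\bigg\}.
\end{aligned}\right.
\end{equation}
Here $L,M\geq0$ are constants, and $f,g,r$ are bounded, measurable and continuous in the controls. Then $Q=0$, and (\ref{adj2}) and (\ref{BRDE}) become
\begin{equation}\label{LQ-adj}
-\dot P(t)=C^2P(t)+\bar C^2P(t+\delta)+L,\qquad P(T)=M,\qquad \dot K=(a-C\bar C)P.
\end{equation}
Unless $L=M=0$, the zero-solution condition means $a=C\bar C$. We say that {\it the principle is valid} for $(a,C,\bar C,\delta)$ if every optimal control satisfies (\ref{MC}), for all choices of $T,L,M,\U,f,g,r$ and the initial data.

\begin{mythm}\label{thm-LQ}
(i) The principle is valid if $a=C\bar C$, and is not valid if $a<C\bar C$.

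(ii) Let $a>C\bar C$. The principle is valid if $a\delta\leq\Lambda(C^2\delta)$, and is not valid if $a\delta>C^2\delta+2$. For problems with $M=0$, condition (\ref{MC}) also holds if $a\delta\leq\pi/2$.

(iii) The principle is valid for every $\delta>0$ if and only if $a=C\bar C$ or $C\bar C<a\leq C^2$.
\end{mythm}

The counterexamples come from the next lemma. Write $Y(s)=Y(s,0)$.

\begin{mylem}\label{lem-window}
Let $S>\delta$, and let $\chi\geq0$ be a bounded measurable functional of $B|_{[0,S]}$. Let $P^0$ be the value at time $0$ of the solution of (\ref{adj2}) for problem (\ref{LQ}) with horizon $S$, $L=0$ and $M=\chi$. Suppose that $\E[\chi Y(S)^2]>P^0$. Then, for small $\eta>0$, there is a problem (\ref{LQ}) with $T=S+\eta$, $L=0$, $M=\chi(B(\eta+\cdot)-B(\eta))$ and $\U=\{0,1\}$ whose unique optimal control violates (\ref{MC}).
\end{mylem}

\begin{proof}
Choose $P^0<\theta<\theta'<\E[\chi Y(S)^2]$ and $\eta<\delta$. Take zero initial data and $f=0$. Put $(g,r)=(v,-\theta v/2)$ on $[0,\eta]$ and $(g,r)=(0,v)$ afterwards.

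On $[0,\eta]$ the state is a martingale with $dX=(CX+v)dB$. Hence
\[
\Big(\E\int_0^\eta v\,dt\Big)^{1/2}\leq\big(1+|C|\sqrt\eta\big)\|X(\eta)\|_2.
\]
The process $X-Y(\cdot,\eta)X(\eta)$ solves the homogeneous equation on $[\eta,T]$. It vanishes at $\eta$ and equals $X$ before $\eta$. By Gronwall's inequality, its second moment at $T$ is at most $c\int_0^\eta\E X^2dt\leq c\eta\,\E X(\eta)^2$. The pair $(M,Y(T,\eta))$ is independent of $\F_\eta$ and has the law of $(\chi,Y(S))$. Therefore
\[
\big\|\sqrt M X(T)\big\|_2\geq\Big(\big\|\sqrt\chi\,Y(S)\big\|_2-c\sqrt\eta\Big)\|X(\eta)\|_2.
\]
For small $\eta$ it follows that $\E[MX(T)^2]\geq\theta'\,\E\int_0^\eta v\,dt$ for every control. So $u=0$ is the unique optimal control.

Along it $p=q=0$, and $P(\eta)=P^0$ by uniqueness for (\ref{adj2}). For $\tau<\eta$ and $v=1$, condition (\ref{MC}) reads $P(\tau)\geq\theta$. This contradicts the continuity of $P$ at $\eta$.
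\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-LQ}]
If $a=C\bar C$, then $K\equiv0$, which is the case of \cite{MS}. Let $a>C\bar C$. Assumption \textbf{(A2)}(a) holds, and by (\ref{LQ-adj}) the function $e^{C^2t}P(t)$ is nonnegative and nonincreasing. If $a\leq0$, use Theorem \ref{thm-main} (ii). If $0<a\delta\leq\Lambda(C^2\delta)$, use part (iii) with $\gamma=C^2\delta$ and $w_1=0$. If $M=0$, then $P(t)=\int_t^T(-\dot P)ds$, where $-\dot P$ is nonnegative and nonincreasing, so part (iv) applies.

For the negative assertions we use Lemma \ref{lem-window} with $\chi=1$. Put $V(s)=\E Y(s)^2$. By It\^o's formula,
\[
\dot V(s)=C^2V(s)+\bar C^2V(s-\delta)-2(a-C\bar C)\E[Y(s)Y(s-\delta)].
\]
By (\ref{LQ-adj}), $P^0=V_0(S)$, where $V_0$ solves the same equation, with the same initial data, without the last term. On $[0,\delta]$ the process $Y$ is a martingale and $V=V_0=e^{C^2s}$. For $s\in[0,\delta]$ we have $\E_sY(s+\delta)=Y(s)-a\int_0^sY(t)dt$, and hence
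\[
\E[Y(s+\delta)Y(s)]=e^{C^2s}\Big(1-a\int_0^se^{-C^2t}dt\Big).
\]
For $S=\delta+s_0$ with $0<s_0\leq\delta$, it follows that
\begin{equation}\label{gap}
P^0-\E Y(S)^2=2(a-C\bar C)e^{C^2s_0}\int_0^{s_0}\Big(1-a\int_0^se^{-C^2t}dt\Big)ds.
\end{equation}
If $a<C\bar C$, this is negative for small $s_0$. If $a>C\bar C$, take $s_0=\delta$ and put $\gamma=C^2\delta$. The integral in (\ref{gap}) then equals $\delta[1-a\delta\int_0^1(1-t)e^{-\gamma t}dt]$. Since $e^{-\gamma t}\geq(1-t)^\gamma$, it is negative when $a\delta>\gamma+2$. This proves (i) and (ii). Part (iii) follows from them and from $\Lambda(\gamma)>\gamma$.
\end{proof}

The same lemma shows that \textbf{(A2)} cannot be dropped from Theorem \ref{thm-main} (ii), and that Corollary \ref{cor-convex} fails for state-dependent diffusions.

\begin{mypro}\label{pro-random}
Let $a>0$, $C\neq0$, $\bar C=0$ and $\delta>0$ be arbitrary. There is a problem (\ref{LQ}) with a random terminal weight $M\in\{0,1\}$ such that $\dot K\geq0$ and the unique optimal control violates (\ref{MC}).
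\end{mypro}

\begin{proof}
Let $S=2\delta$ and $Z(s)=\exp(CB(s)-C^2s/2)$. By (\ref{YZ}),
\[
Y(S)=Z(S)\Big[1-a\int_\delta^{2\delta}\frac{Z(s-\delta)}{Z(s)}ds\Big].
\]
Let $\chi$ be the indicator of the event that the bracket is less than $-1$. This event has positive probability, since Wiener measure has full support. By (\ref{adj2}), $Z^2P$ is a martingale, so $P^0=\E[\chi Z(S)^2]<\E[\chi Y(S)^2]$. Now apply Lemma \ref{lem-window}. In the resulting problem $Z^2P$ is again a martingale, so $P\geq0$ and $\dot K=aP\geq0$.
\end{proof}

We finish with two explicit examples. They show that $3/2$ and $\pi/2$ remain optimal for convex state costs without a mixed term. Take $\delta=1$, $\U=\{0,1\}$, zero initial data, and
\[
dX(t)=-aX(t-1)dt+v(t)dB(t).
\]

First let $a>3/2$, $T=3$ and $1<\theta<(a-\frac12)^2$, and consider
\[
J(v(\cdot))=\E\Big[X(3)^2-\theta\int_0^3v\,dt\Big]=\E\int_0^3\big[\phi(3-t)^2-\theta\big]v(t)dt.
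\]
The optimal control equals $1$ where $\phi(3-t)^2<\theta$ and $0$ elsewhere. Substitution in (\ref{adj1}) and (\ref{adj2}) gives
\[
p(t)=2\phi(3-t)\int_0^t\phi(3-s)u(s)dB(s),\qquad q(t)=2\phi(3-t)^2u(t),\qquad P\equiv2.
\]
Since $\phi(2+1/a)=\frac12-a$, we have $u=q=0$ near $\tau=1-1/a$. There the left side of (\ref{MC}), with $v=1$, equals $1-\theta<0$.

Second, let $a>\pi/2$ and $k(t)=\int_0^{T-t}\phi^2ds-1$, and consider $J(v(\cdot))=\E\int_0^T(X^2-kv)dt=\E\int_0^Tv\,dt$. The optimal control is $u=0$, with $p=q=0$ and $P(t)=2(T-t)$. Condition (\ref{MC}) requires $k(\tau)\leq T-\tau$. By Lemma \ref{lem-classical}, this fails near $\tau=0$ when $T$ is large.

\section{Concluding remarks}

For scalar systems satisfying \textbf{(A2)}, the zero-solution condition of \cite{MS} can be replaced by one-sided conditions on $K$, provided that the delayed feedback is bounded as in Theorem \ref{thm-main}. The bounds $0$, $1/e$, $\Lambda(\gamma)$ and $\pi/2$ are optimal. Within them, the two ABSDEs of \cite{MS} suffice for a necessary condition. Beyond them, (\ref{MC}) can reject the unique optimal control, and a different second-order term, such as the exact one of \cite{MSWZ,GM23}, is needed.

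Two constants remain undetermined. Case (iv) of Theorem \ref{thm-main} is proved only for constant gains, and we do not know the optimal bound for variable gains. For a fixed delay and $(C,\bar C)\neq(0,0)$, Theorem \ref{thm-LQ} does not decide the range $\Lambda(C^2\delta)<a\delta\leq C^2\delta+2$ when $a>C\bar C$.

\end{document}
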